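\documentclass[12pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\CCC}{\mathbb{C}}
\newcommand{\RRR}{\mathbb{R}}
\newcommand{\FFF}{\mathbb{F}}
\newcommand{\maxrank}{\mathrm{max.rank}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\lker}{lker}

\numberwithin{equation}{section}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{prop}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem*{notation}{Notation}

\begin{document}

\title{On the maximal rank of $3$-tensors\\ with a fixed number of slices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a complex $n\times n\times3$ tensor has rank at most $7n/4+14$ if some linear combination of its slices is non-singular. The coefficient $7/4$ is optimal. Without this assumption the rank is at most $15n/8+14$ over $\CCC$ and $17n/9+14$ over $\RRR$. We also lower the upper bound $n+m(p-1)/2$ for $n\times m\times p$ tensors, $n\le m$, by a term linear in $m$, for all $p\ge3$ over $\CCC$ and for odd $p\ge3$ over $\RRR$.
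\end{abstract}

\section{Introduction}

Three-way arrays occur both as data and as systems of bilinear forms, and in both settings one tries to write them as short sums of arrays $a\otimes b\otimes c$. The length of a shortest sum is the rank. Let $\FFF$ be $\RRR$ or $\CCC$. We write an $n\times m\times p$ tensor over $\FFF$ as a list $(A_1;\cdots;A_p)$ of $n\times m$ matrices, its slices. The largest rank of such a tensor, $\maxrank_\FFF(n,m,p)$, is the number of terms a model needs in order to fit every array of this size.

For two slices the rank is known from the Kronecker canonical form (JaJa~\cite{JaJa}; Sumi, Miyazaki and Sakata~\cite{SMS2}). Atkinson and Stephens~\cite{AS} and Atkinson and Lloyd~\cite{AL} treated more slices over $\CCC$ by grouping them in pairs and correcting each pair by diagonal matrices. Extending their work, Sumi, Miyazaki and Sakata~\cite[Theorems 3.4 and 3.7]{SMS} proved over both fields that
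\begin{equation}\label{eq:sms}
\maxrank_\FFF(n,m,p)\le n+\frac{m(p-1)}2\qquad(n\le m).
\end{equation}
For $p=3$ they lowered this by $1$ if $\FFF=\CCC$, if $n$ is odd, or if $n<m$. In particular they proved the bound $\maxrank_\CCC(n,n,3)\le2n-1$ stated in \cite{AS}.

Since then, Blekherman and Teitler~\cite{BT} have bounded the maximal rank by twice the generic rank, and Buczy\'nski and Micha{\l}ek~\cite{BM} have found its leading term when all three sizes grow proportionally. In that range their estimate is stronger than \eqref{eq:sms} and than the bounds below. We are concerned with the other range, where $p$ is fixed and the slices are large. For square slices, the leading coefficient $(p+1)/2$ in \eqref{eq:sms} had, to our knowledge, not been lowered for any fixed $p$. For $p\le2$ it cannot be lowered.

Our purpose is to lower it from $p=3$ on. After the preliminaries, Section~\ref{sec:two} collects lemmas on two slices. In Section~\ref{sec:three} we prove that a complex $n\times n\times3$ tensor $T$ whose slices have a non-singular linear combination satisfies
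$$\rank_\CCC T\le\frac{7n}4+14,$$
and that $7/4$ is best possible. For real tensors with the same property we get $9n/5+14$. With no assumption on the slices we obtain
$$\maxrank_\CCC(n,n,3)\le\frac{15n}8+14,\qquad \maxrank_\RRR(n,n,3)\le\frac{17n}9+14$$
(see Theorem~\ref{thm:three} and Proposition~\ref{prop:lower}). In Section~\ref{sec:p} we deduce that, for all $n\le m$, one may subtract $m/75-14$ from the right side of \eqref{eq:sms} when $p\ge3$ is odd, and $m/150-7$ when $p\ge4$ is even and $\FFF=\CCC$ (see Theorem~\ref{thm:p}).

The proof for three slices has two cases. If some combination of the slices has small rank, we use its rank $1$ summands to correct the other two slices. This develops the diagonal corrections of \cite{AS}. If all combinations have large rank, we write the tensor as a sum of three small tensors with two slices each and one small matrix. In the complex non-singular case their sizes are about $n/2$, $n/2$, $n/2$ and $n/4$.

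\section{Preliminaries}

\begin{notation}
\begin{enumerate}
\item An $n\times m$ matrix $X$ is regarded as a map from $V=\FFF^m$ to $W=\FFF^n$. Elements of $V^*$ and $W^*$ are row vectors. We write $\row X\subset V^*$ for the row space, $\lker X\subset W^*$ for the left kernel, and $L^\perp$ for the annihilator of a subspace $L$. The identity matrix is $E_n$.
\item A \emph{member} of $(A_1;\cdots;A_p)$ is a combination $\sum\lambda_iA_i$ with $0\neq\lambda\in\CCC^p$. Members are labelled by their coefficient vectors up to scalars, so a member may be the zero matrix. An \emph{$\FFF$-member} is one for which $\lambda$ can be taken in $\FFF^p$. Real spaces are complexified when a non-real member acts on them.
\item A tensor is \emph{concise} if $\bigcap_i\ker A_i=0$ and $\bigcap_i\lker A_i=0$. A \emph{pencil} is a tensor with two slices.
\item \emph{Generic} means outside a proper algebraic subset. Since $\RRR^N$ is Zariski dense in $\CCC^N$, all generic choices can be, and are, made over $\FFF$.
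\end{enumerate}
\end{notation}

The rank of a tensor is the least number of rank $1$ matrices whose span contains its slices. It is unchanged by transposition and by changes of basis in the three factors. We also need the following variant.

\begin{definition}
For an $n\times m\times p$ tensor $T$, let $\rank^*_\FFF T$ be the least number of rank $1$ matrices over $\FFF$ whose span contains the slices of $T$ and some matrix of rank $\min(n,m)$.
\end{definition}

Thus $\rank_\FFF T\le\rank_\FFF^*T$, with equality if $T$ has a member of rank $\min(n,m)$.

The next lemma lets us pass from one member of a pencil to all members at once.

\begin{lemma}\label{lem:uniform}
Let $M(\xi,\lambda)$ be a matrix of polynomials in $\xi\in\CCC^N$ and $\lambda\in\CCC$. Suppose that changing one coordinate of $\xi$ always changes $M$ by a matrix of rank at most $c$. Put $\rho(\lambda)=\max_\xi\rank M(\xi,\lambda)$. Then a generic $\xi$ satisfies $\rank M(\xi,\lambda)\ge\rho(\lambda)-c$ for all $\lambda$.
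\end{lemma}

\begin{proof}
Let $Z_\lambda=\{\xi\mid\rank M(\xi,\lambda)<\rho(\lambda)-c\}$. Suppose that $Z_\lambda$ contains a hypersurface $f=0$, and choose a coordinate on which $f$ depends. A generic point can be moved onto the hypersurface by changing that coordinate. Hence the rank at a generic point is less than $\rho(\lambda)$, which is absurd. So $\dim Z_\lambda\le N-2$. Since $\rho$ is constant outside a finite set, $\bigcup_\lambda Z_\lambda\times\{\lambda\}$ is constructible, of dimension at most $N-1$. Its projection to $\CCC^N$ is not dense.
\end{proof}

When $\lambda$ parametrizes the members of a pencil, the member at infinity only adds one more generic condition.

For subspaces $V_0\subset V$ and $\Phi_0\subset W^*$ we put
$$\mathcal G(V_0,\Phi_0)=\{G\colon V\to W\mid GV_0=0,\ \Phi_0G=0\}.$$
This space has a basis of rank $1$ matrices. The first part of the following lemma is a standard observation (cf.\ Flanders~\cite{Fl}).

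\begin{lemma}\label{lem:max}
\begin{enumerate}
\item If $\rank(X+tG)\le\rank X$ for all $t$, then $\varphi Gv=0$ for all $v\in\ker X$ and $\varphi\in\lker X$.
\item If subspaces $J\subset V$ and $J'\subset W^*$ satisfy $J'GJ=0$ for all $G\in\mathcal G(V_0,\Phi_0)$, then $J\subset V_0$ or $J'\subset\Phi_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), take $X=\mathrm{Diag}(E_r,O)$ and look at the coefficient of $t$ in the minors of order $r+1$. For (2), if $v\notin V_0$ and $\varphi\notin\Phi_0$, some rank $1$ matrix $G\in\mathcal G(V_0,\Phi_0)$ has $\varphi Gv\ne0$.
\end{proof}

\section{Rank of tensors with two slices}\label{sec:two}

Let $X$ and $X'$ be distinct members of an $n\times m$ pencil $Q$. The kernel and the left kernel of the map $\ker X\to W/\im X$ induced by $X'$ are
$$J=\{v\in\ker X\mid X'v\in\im X\},\qquad J'=\{\varphi\in\lker X\mid\varphi X'\in\row X\}.$$
They do not depend on the choice of $X'$.

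\begin{definition}
If $X$ is an $\FFF$-member, we put
$$\sigma_X=m-\dim J=n-\dim J'=\rank\begin{pmatrix}X&X'\\O&X\end{pmatrix}-\rank X.$$
Otherwise we put $\sigma_X=\rank X$. Finally $\sigma(Q)=\min_X\sigma_X$.
\end{definition}

In both cases $\sigma_X\ge\rank X$. We restate the known results on pencils in the form we need.

\begin{lemma}\label{lem:pencil}
An $n\times m$ pencil $Q$ with $n\le m$ satisfies
$$\rank_\FFF^*Q\le n+m-\sigma(Q)\qquad\text{and}\qquad\rank^*_\FFF Q\le n+\frac m2.$$
\end{lemma}

\begin{proof}
By \cite[Corollary 3.10]{SMS2}, adding at most $m/2$ tensors of rank $1$ makes $Q$ equivalent to $((D_1,O);(D_2,O))$ with $D_1,D_2$ diagonal. This gives the second inequality.

Let $\rho$ be the largest rank of a member. The Kronecker form of $Q$ has $m-\rho$ blocks of sizes $e\times(e+1)$, has $n-\rho$ blocks of sizes $(f+1)\times f$, where $e,f\ge0$, and has a regular part. For an eigenvalue in $\FFF\cup\{\infty\}$, count its Jordan blocks of size at least $2$. For any other eigenvalue, count all its Jordan blocks. Let $\alpha$ be the largest of these counts, or $0$ if there is no eigenvalue. Inspection of the blocks gives $\sigma(Q)=\rho-\alpha$. If $\rho=n$, the rank formula \cite[Theorem 3.8]{SMS2} gives $\rank_\FFF Q\le m+\alpha$, as required.

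In general, pair each $(f+1)\times f$ block with an $e\times(e+1)$ block, and let $(A;B)$ be the direct sum of such a pair. For a column $a$ and a row $b$, the determinant of $A+ab+tB$ is, up to sign, $(b\,v(t))(\varphi(t)\,a)$. Here $v(t)$ and $\varphi(t)$ span the kernel and the left kernel of $A+tB$, and their non-zero entries are, up to sign, $1,t,\ldots,t^e$ and $1,t,\ldots,t^f$. So we can choose $a$ and $b$ such that $(A+ab;B)$ has $e+f+1$ distinct eigenvalues in $\FFF\cup\{\infty\}$. Thus adding $n-\rho$ tensors of rank $1$ produces a pencil with the same $\alpha$ and a member of rank $n$. Hence $\rank_\FFF^*Q\le(n-\rho)+m+\alpha$.
\end{proof}

Next we estimate $\sigma$ after a generic change in one block of one slice. The statement is modelled on the behaviour of eigenvalues under generic output feedback in control theory (cf.\ Davison and Wang~\cite{DW}).

\begin{lemma}\label{lem:feedback}
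Let $(A;B)$ be an $n\times m$ pencil, let $V_0\subset V$ and $\Phi_0\subset W^*$ be subspaces, and let $G\in\mathcal G(V_0,\Phi_0)$ be generic. For a member $X$ of $(A+G;B)$ put
$$\mu_X=\dim(V_0\cap\ker X),\qquad\nu_X=\dim(\Phi_0\cap\lker X).$$
These numbers do not depend on $G$, and the following hold.
\begin{enumerate}
\item Every member satisfies $\sigma_X\ge\min(m-\mu_X,\,n-\nu_X)-2$.
\item Suppose $V_0\cap\ker A\cap\ker B=0$ and $\Phi_0\cap\lker A\cap\lker B=0$. Then for every member $X$ other than $B$, either
$$\sigma_X\ge\min\bigl(m-\tfrac12\dim V_0,\ n-\tfrac12\dim\Phi_0\bigr)-2,$$
or $X$ is an $\FFF$-member and $\sigma_X\ge\max(m-\mu_X,\,n-\nu_X)-2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $X=B$, a generic $G$ maximizes the rank of the map $\ker B\to W/\im B$ induced by $A+G$. By Lemma~\ref{lem:max}, $J\subset V_0$ or $J'\subset\Phi_0$, which proves (1) for this member.

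Let $X=A+G+\lambda B$ and $\widehat X=\left(\begin{smallmatrix}X&B\\O&X\end{smallmatrix}\right)$. By Lemma~\ref{lem:uniform}, for generic $G$ and all $\lambda$, the ranks of $X$ and $\widehat X$ are at most $2$ below their maxima over $G$. So it suffices to fix $\lambda$, to assume that $G$ maximizes both ranks, and to prove the inequalities without the term $-2$.

By Lemma~\ref{lem:max}, $\ker X\subset V_0$ or $\lker X\subset\Phi_0$. This proves (1). If $\lambda\notin\FFF$, the kernels of $X$ and of its conjugate on $V_0$ have equal dimension, and under the hypothesis of (2) they meet in $0$. Hence $\mu_X\le\frac12\dim V_0$. Likewise $\nu_X\le\frac12\dim\Phi_0$, so (2) follows from (1).

Now let $\lambda\in\FFF$. By symmetry we may assume $\ker X\subset V_0$. The kernel of $\widehat X$ consists of the pairs $(u,v)$ with $Xv=0$ and $Xu+Bv=0$; here $v$ runs over $J$. Its left kernel consists of the pairs $(\varphi,\psi)$ with $\varphi X=0$ and $\varphi B+\psi X=0$; here $\varphi$ runs over $J'$. Lemma~\ref{lem:max}(1) gives $\varphi Hu+\psi Hv=0$ for all $H\in\mathcal G(V_0,\Phi_0)$, and $Hv=0$. Therefore either $J'\subset\Phi_0$, or all the vectors $u$ lie in $V_0$.

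In the first case $\dim J\le\mu_X$ and $\dim J'\le\nu_X$, which is the second alternative of (2). In the second case $B$ maps $J$ injectively into $XV_0$. Then
$$\dim J\le\min(\mu_X,\ \dim V_0-\mu_X)\le\tfrac12\dim V_0,$$
which gives the first alternative.
\end{proof}

\begin{lemma}\label{lem:free}
Let $X,Y\colon U\to W$ be linear maps. Suppose that every member of $(X;Y)$ has rank at least $d$ and that $\dim(XU+YU)\ge2d$. Then for generic $u_1,\ldots,u_d\in U$ the $2d$ vectors $Xu_i$, $Yu_i$ are linearly independent.
\end{lemma}

\begin{proof}
We may work over $\CCC$. Call a tuple $(u_i)$ good if the vectors $Xu_i$, $Yu_i$ are independent. This is an open condition. Let $j$ be the largest length of a good tuple, and suppose $j<d$.

Take a good $j$-tuple with span $H$, and put $S=XH+YH$. For every $u$, the vectors $Xu$ and $Yu$ are dependent modulo $S$. Two linear maps that are pointwise dependent are either dependent or have images in a common line. The latter would give $\dim(XU+YU)\le2j+1$. So some member has its image in $S$, and it is unique since $XU+YU\neq S$.

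If two good $j$-tuples differ in one vector, the sum of their spaces $S$ has dimension at most $2j+1<2d$, so they determine the same member. Replacing the vectors by generic ones, one at a time, we see that one fixed member, say $Y$, has $YU\subset S$ for generic $j$-tuples. The image of $XH$ in $W/YU$ then has dimension $2j-\rank Y<j$. Generic vectors of a vector space that are dependent span it. Hence $XH$ and $XU$ have the same image in $W/YU$, and $XU+YU=S$. This is a contradiction.
\end{proof}

\section{$\maxrank(n,n,3)$}\label{sec:three}

We first treat tensors with a member of small rank. Rectangular slices are allowed for later use.

\begin{prop}\label{prop:small}
Let $T$ be a concise $n\times m\times3$ tensor with $n\le m$, and let $s$ be an integer with $0\le s\le m/4$. Then $\rank_\FFF^*T\le n+m-s+2$ in each of the following cases.
\begin{itemize}
\item[(a)] Some member has rank less than $s$.
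\item[(b)] Two distinct $\FFF$-members have a common kernel and a common left kernel, both of dimension at least $s$.
\item[(c)] Some $\FFF$-member has rank at most $n-2s$.
\end{itemize}
\end{prop}

\begin{proof}
(a) For an $\FFF$-member, Lemma~\ref{lem:pencil} gives $\rank_\FFF^*T\le s+n+m/2\le n+m-s$. For a non-real member, the real and imaginary parts form a pencil supported in a block of size at most $2s\times2s$. This pencil has rank at most $3s$, so $\rank_\FFF^*T\le n+3s\le n+m-s$.

(b) By (a), we may assume that every member has rank at least $s$. Write $T=(X;Y;Z)$, where $X$ and $Y$ are annihilated by $s$-dimensional subspaces $V_1\subset V$ and $\Phi_1\subset W^*$. Put
$$r=\rank Z,\qquad h=\max(0,r-2s),\qquad g=h+n-r,\qquad s'=r-s-h.$$
By conciseness $\Phi_1^\perp+\im Z=W$ and $V_1^\perp+\row Z=V^*$. Hence
$$\mathcal A=\Phi_1^\perp\cap\im Z\qquad\text{and}\qquad\mathcal B=V_1^\perp\cap\row Z$$
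have dimension $r-s$. In particular $0\le s'\le s$. Choose generic $a_i\in\mathcal A$, $b_i\in\mathcal B$ for $i\le h$, and generic $a_i\in\Phi_1^\perp$, $b_i\in V_1^\perp$ for $h<i\le g$. Let $a$ be the matrix with columns $a_i$ and $b$ the matrix with rows $b_i$.

Fix a member $M$ of $(X;Y)$, and let $\overline M\colon\ker b\to W/\im a$ be the induced map. Dividing the target by a generic vector of a subspace lowers the rank only if the image contains that subspace. When $a_i$ is chosen, its subspace has dimension at least $s'+1$ modulo the previous vectors, because $r-s-h=n-s-g=s'$. So these steps never bring the rank below $s'$. The same holds for the $b_i$, and therefore $\rank\overline M\ge s'$. Since
$$\rank\begin{pmatrix}M&a\\b&O\end{pmatrix}=2g+\rank\overline M,$$
Lemma~\ref{lem:uniform} shows that $\rank\overline M\ge s'-1$ for all members $M$ simultaneously.

The pairing $\langle\varphi Z,Zv\rangle=\varphi Zv$ on $\row Z\times\im Z$ is perfect, so it has rank at least $h$ on $\mathcal B\times\mathcal A$. After replacing $b_1,\ldots,b_h$ by another basis of their span, we may assume that $(\langle b_i,a_j\rangle)_{i,j\le h}=E_h$. Then $Z-\sum_{i\le h}a_ib_i$ has rank $r-h$. Also $Z+\sum_{i>h}a_ib_i$ has rank $n$. Thus there are $n$ matrices of rank $1$, including all the $a_ib_i$, whose span contains $Z$ and a matrix of rank $n$.

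For generic $\tau$ we have $\rank(M+\tau ab)\ge g+\rank\overline M$. So, by Lemma~\ref{lem:uniform}, for generic diagonal matrices $D$ and $D'$ every member of
$$(X+aDb;\ Y+aD'b)$$
has rank at least $g+s'-2=n-s-2$. This pencil is supported in an $(n-s)\times(m-s)$ block, so its rank is at most $m-s+2$ by Lemma~\ref{lem:pencil}. Together with the $n$ matrices above, this proves (b).

(c) Write $T=(A;B;Y)$ with $k=\rank Y\le n-2s$, and put $V_0=\ker Y$, $\Phi_0=\lker Y$. The hypothesis of Lemma~\ref{lem:feedback}(2) holds by conciseness. We take $B$ generic in the pencil $(A;B)$, so that $\mu_B$ and $\nu_B$ are minimal. Since $\mu_A+\mu_B\le\dim V_0$, we have $\mu_B\le\frac12\dim V_0$. Likewise $\nu_B\le\frac12\dim\Phi_0$.

Factor $Y=ab$ through $\FFF^k$. Then $\mathcal G(V_0,\Phi_0)$ consists of the matrices $a\Theta b$. The matrices $\Theta$ diagonalizable over $\FFF$ are Zariski dense. So we can take $G$ as in Lemma~\ref{lem:feedback} with $\rank_\FFF(G;Y)\le k$. For $Q=(A+G;B)$, Lemma~\ref{lem:pencil} gives
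$$\rank_\FFF^*T\le k+n+m-\sigma(Q).$$
If $\sigma(Q)\ge k+s-2$ we are done. Suppose not. Since
$$m-\tfrac12\dim V_0\ge n-\tfrac12\dim\Phi_0=\tfrac12(n+k)\ge k+s,$$
Lemma~\ref{lem:feedback} yields an $\FFF$-member $X$ of $(A;B)$ with $\max(m-\mu_X,n-\nu_X)<k+s$. Then $\mu_X$ and $\nu_X$ exceed $n-k-s\ge s$, and (b) applies to $X$ and $Y$.
\end{proof}

We turn to tensors all of whose members have large rank. The three pencils below play the role of the three products in Karatsuba multiplication. The remaining matrix $S$ compensates for a commutator obstruction of the kind found by Strassen~\cite{St}.

\begin{prop}\label{prop:large}
Let $T$ be an $n\times n\times3$ tensor, and let $n-\delta$ be the largest rank of a member. Let $s$ be a positive integer with $4s+2\delta\le n$, and suppose that every member has rank at least $2s+\delta$. Then $\rank_\FFF T\le2n-s+13$.
\end{prop}

\begin{proof}
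Write $T=(A;B;C)$, where $A$, $B$ and $D=A-B$ have rank $n-\delta$.

\emph{Step 1. Choice of columns.}
Let $U=\{(v_1,v_2)\in V\oplus V\mid Av_1=Bv_2\}$. We regard $v_1$, $v_2$ and $v_3=v_1-v_2$ as linear maps $U\to V$. They satisfy
$$Av_1=Bv_2,\qquad Av_3=-Dv_2,\qquad Bv_3=-Dv_1.$$
Their images are the preimages $A^{-1}(\im B)$, $B^{-1}(\im A)$ and $A^{-1}(\im D)$, each of codimension at most $\delta$. Let $X\in\{A,B,D\}$ and let $M$ be another member of $T$. Every member of the pencil $(Xv_j;Mv_j)$ has rank at least $2s$, and $\rank(Xv_j)\ge n-2\delta\ge4s$. So Lemma~\ref{lem:free} applies with $d=2s$.

Let $K\subset U$ be spanned by $2s$ generic vectors. Put $K_j=v_j(K)$ and
$$L_1=AK_3=DK_2,\qquad L_2=BK_3=DK_1,\qquad L_3=AK_1=BK_2.$$
We have $\dim(AK_j+BK_j)=4s$ for $j=1,2,3$. Hence all $K_j$ and $L_j$ have dimension $2s$, and $L_i\cap L_j=0$ for $i\ne j$. Also $K_1\cap K_2=0$, since $B$ is injective on $K_1$ and $BK_1\cap BK_2=BK_1\cap AK_1=0$. By Lemma~\ref{lem:uniform} with $c=2$, we may further assume that
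\begin{equation}\label{eq:K}
\dim(XK_j+MK_j)\ge4s-2\qquad(j=1,2,3)
\end{equation}
for $X\in\{B,D\}$ and all members $M$ of $(A;C)$, and for $X\in\{A,D\}$ and all members $M$ of $(B;C)$.

\emph{Step 2. Choice of rows.}
Choose generic subspaces $\Phi_j\subset L_j^\perp$ with
$$\dim\Phi_1=\dim\Phi_2=s,\qquad\dim\Phi_3=n-3s\ge s.$$
We also write $\Phi_j$ for a matrix whose rows are a basis of this space. As $L_3$ meets $L_1$ and $L_2$ in $0$, the rows of $\Phi_1$ and $\Phi_2$ together form a coordinate system on $L_3$. Hence the map $\Pi\colon W\to\FFF^{n-s}$ given by the rows of $\Phi_1,\Phi_2,\Phi_3$ is surjective.

For $(\alpha,\beta)\in\CCC^2\setminus\{0\}$ put $M=\alpha C+\beta A$ and $N=\alpha C+\beta B$. Consider the following three maps on $K$:
\begin{equation}\label{eq:stack}
\begin{pmatrix}\Phi_1Nv_2\\ \Phi_2Mv_1\end{pmatrix},\qquad
\begin{pmatrix}-\Phi_2Mv_3\\ \Phi_3Mv_2\end{pmatrix},\qquad
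\begin{pmatrix}\Phi_1Nv_3\\ \Phi_3Nv_1\end{pmatrix}.
\end{equation}
Fix $(\alpha,\beta)$. By \eqref{eq:K}, each of the six blocks consists of at least $s$ generic elements of a subspace of $K^*$ of codimension at most $2$. The two blocks of one map are chosen independently. So each map has rank at least $2s-2$, and each block has rank at least $s-2$. By Lemma~\ref{lem:uniform}, for all $(\alpha,\beta)$ simultaneously, each map has rank at least $2s-3$ and each block has rank at least $s-3$.

\emph{Step 3. The first pencil.}
Define $Z\colon V\to L_3$ by
$$\Phi_1Z=\Phi_1A,\qquad\Phi_2Z=\Phi_2B.$$
Then $ZK_3=0$. Since $\Phi_2DK_1=0$, we have $Zv_1=Av_1$ on $K$, and so $Zv_2=Zv_1=Bv_2$ on $K$. In particular $V=K_1\oplus\ker Z$. Define $Y\colon V\to L_3$ to be zero on $\ker Z$ and to satisfy
$$\Phi_1Yv_1=\Phi_1Cv_2,\qquad\Phi_2Yv_1=\Phi_2Cv_1\qquad\text{on }K.$$
Then $Yv_2=Yv_1$ on $K$. We may regard $(Y;Z)$ as a $2s\times2s$ pencil, and its member $\alpha Y+\beta Z$ is the first map in \eqref{eq:stack}. By Lemma~\ref{lem:pencil},
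$$\rank_\FFF(Z;Z;Y)\le2s+3.$$

Put $(A';B';C')=(A-Z;B-Z;C-Y)$, and write $V=K_1\oplus K_2\oplus K_0$. With block rows $\Phi_1,\Phi_2,\Phi_3$ and block columns $K_1,K_2,K_0$, the definitions give
$$
\Pi A'=\begin{pmatrix}O&O&O\\O&*&*\\O&*&*\end{pmatrix},\quad
\Pi B'=\begin{pmatrix}*&O&*\\O&O&O\\ *&O&*\end{pmatrix},\quad
\Pi C'=\begin{pmatrix}*&O&*\\O&*&*\\ *&*&*\end{pmatrix}.
$$

We claim that $\Pi$ is injective on $\im A'$. We have $\rank A'\le n-2s$. Also $\rank(\Phi_2A')=s$, because $\Phi_2A'v_2=-\Phi_2Av_3$ on $K$ and $L_1\cap L_2=0$. So $\im A'\cap\Phi_2^\perp$ has dimension at most $n-3s$. It is annihilated by both $\Phi_1$ and $\Phi_2$, so it meets $L_3$ in $0$. It does not depend on $\Phi_3$, and therefore the generic $\Phi_3\subset L_3^\perp$ is injective on it. This proves the claim. In the same way $\Pi$ is injective on $\im B'$. Thus $\Pi$ has right inverses $R_1$ and $R_2$ with
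$$R_1\Pi A'=A',\qquad R_2\Pi B'=B'.$$

\emph{Step 4. The other two pencils.}
Write $\Pi C'=C_1+C_2$, where $C_1$ has the block pattern of $\Pi A'$ and $C_2$ has that of $\Pi B'$. Let $G$ be a generic matrix supported in the lower right block. We regard
$$Q_1=(C_1+G;\Pi A')\qquad\text{and}\qquad Q_2=(C_2-G;\Pi B')$$
as square pencils of size $n-2s$.

Apply Lemma~\ref{lem:feedback} to $Q_1$ with $V_0=K_2$ and $\Phi_0=\Phi_2$. The restriction to $K_2$ of the member with coefficients $(\alpha,\beta)$ is the second map in \eqref{eq:stack}. Indeed, $\Phi_3$ annihilates $Y$ and $Z$, and $\Phi_2(\alpha Y+\beta Z)v_2=\Phi_2Mv_1$ on $K$. By Step 2, $\mu_X\le3$ and $\nu_X\le3$ for every member $X$. Hence $\sigma(Q_1)\ge n-2s-5$, and $\rank_\FFF Q_1\le n-2s+5$. The same bound holds for $Q_2$, using $K_1$, $\Phi_1$ and the third map in \eqref{eq:stack}.

Finally put $S=C'-R_1(C_1+G)-R_2(C_2-G)$. Then $\Pi S=O$, so $\rank S\le s$. We have
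\begin{align*}
T={}&(Z;Z;Y)+R_1(\Pi A';O;C_1+G)\\
&+R_2(O;\Pi B';C_2-G)+(O;O;S).
\end{align*}
Therefore $\rank_\FFF T\le(2s+3)+2(n-2s+5)+s=2n-s+13$.
\end{proof}

The two propositions together give our main result.

\begin{thm}\label{thm:three}
\begin{enumerate}
\item Let $T$ be an $n\times n\times3$ tensor over $\FFF$ with a non-singular member. Then $\rank_\FFF T\le7n/4+14$ if $\FFF=\CCC$, and $\rank_\FFF T\le9n/5+14$ if $\FFF=\RRR$.
\item $\maxrank_\CCC(n,n,3)\le15n/8+14$ and $\maxrank_\RRR(n,n,3)\le17n/9+14$.
\end{enumerate}
\end{thm}

\begin{proof}
In (1) the tensor is concise. In (2) we may assume this. Indeed, if after a change of basis one column is zero in all three slices, we replace it by a vector of $\FFF^{3n}$ outside the span of the other columns. This does not lower the rank. We repeat this, and treat the rows likewise.

In (1) put $s=\lfloor n/4\rfloor$ over $\CCC$, $s=\lfloor n/5\rfloor$ over $\RRR$, and $\delta_0=0$. In (2) put $s=\lfloor n/8\rfloor$ over $\CCC$, $s=\lfloor n/9\rfloor$ over $\RRR$, and $\delta_0=2s$. Then $n\ge4s+2\delta_0$, and over $\RRR$ even $n\ge5s+2\delta_0$. It suffices to prove $\rank_\FFF T\le2n-s+13$.

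By Proposition~\ref{prop:small}(c), we may assume that every $\FFF$-member has rank greater than $n-2s$. Then $s>0$, the number $\delta$ of Proposition~\ref{prop:large} is at most $\delta_0$, and every $\FFF$-member has rank at least $2s+\delta_0$.

Suppose that $\FFF=\RRR$ and that a non-real member has rank less than $2s+\delta_0$. Its real and imaginary parts have a common kernel and a common left kernel of dimension at least $n-4s-2\delta_0\ge s$. So Proposition~\ref{prop:small}(b) applies. In all remaining cases Proposition~\ref{prop:large} applies.
\end{proof}

A construction of Alexeev, Forbes and Tsimerman~\cite{AFT} shows that the coefficient $7/4$ cannot be improved.

\begin{prop}\label{prop:lower}
Over either field there is an $n\times n\times3$ tensor with a non-singular slice and with rank at least $7\lfloor n/4\rfloor$. Hence the largest rank of a complex $n\times n\times3$ tensor with a non-singular member is $7n/4+O(1)$.
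\end{prop}

\begin{proof}
For a $k\times k$ matrix $A$ put $\widetilde A=\left(\begin{smallmatrix}O&O\\A&O\end{smallmatrix}\right)$, of size $2k\times2k$. By \cite[Lemma 5.2]{AFT},
$$\rank_\FFF(E_{2k};\widetilde A_1;\cdots;\widetilde A_l)\ge2k+\rank_\FFF(A_1;\cdots;A_l).$$
Start from the single slice $E_q$ with $q=\lfloor n/4\rfloor$ and apply this twice. We get a $4q\times4q\times3$ tensor of rank at least $4q+2q+q$. Its direct sum with $(E_{n-4q};O;O)$ has the required properties.
\end{proof}

\section{$\maxrank(n,m,p)$}\label{sec:p}

Throughout this section $n\le m$. We begin with a bound that is useful when $m-n$ is large.

\begin{lemma}\label{lem:wide}
A concise $n\times m\times3$ tensor $T$ with a member of rank $n$ satisfies $\rank_\FFF T\le n+m-(m-n)/4+5$.
\end{lemma}

\begin{proof}
Put $\varepsilon=m-n$ and $e=\lfloor\varepsilon/2\rfloor$. Write $T=(A;B;C)$ with $A$ and $B$ generic members, so that both have rank $n$. On $\ker A$ the maps $B$ and $C$ have no common kernel, and the rank of $B$ there is at least that of $C$. So it is at least $\varepsilon/2$, and we can choose $K\subset\ker A$ of dimension $e$ with $K\cap\ker B=0$. Write $C=C_1+C_2$ with $C_1K=0$ and $C_2(\ker B)=0$. Let $G$ be a generic matrix vanishing on $K\oplus\ker B$.

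We apply Lemma~\ref{lem:feedback}(2) twice with $\Phi_0=0$, noting that $A$ and $B$ themselves have rank $n$. The pencil $(C_1+G;A)$ on $V/K$ has size $n\times(m-e)$. Taking $V_0=\ker B$ and using $m-e-\varepsilon/2\ge n$, we get $\sigma\ge n-2$. The pencil $(C_2-G;B)$ on $V/\ker B$ has size $n\times n$. Taking $V_0=K$, we get $\sigma\ge n-e/2-2$. By Lemma~\ref{lem:pencil},
$$\rank_\FFF T\le(m-e+2)+(n+e/2+2)\le n+m-\varepsilon/4+5.\qedhere$$
\end{proof}

\begin{lemma}\label{lem:star}
Every $n\times m\times3$ tensor $T$ satisfies $\rank_\FFF^*T\le n+m-m/75+14$.
\end{lemma}

\begin{proof}
First let $T$ be concise. Put $\varepsilon=m-n$, and let $n-\delta$ be the largest rank of a member. If $\delta\ge2m/75$, we apply Proposition~\ref{prop:small}(c) with $s=\lfloor m/75\rfloor$.

Assume $\delta<2m/75$. Adding $\delta$ generic tensors of rank $1$ gives a concise tensor $T'$ with a member of rank $n$, and $\rank_\FFF^*T\le\delta+\rank_\FFF T'$. If $\varepsilon\ge12m/75$, Lemma~\ref{lem:wide} gives the assertion. Otherwise we append $\varepsilon$ rows to $T'$ so that it acquires a non-singular member. By Theorem~\ref{thm:three}(1),
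$$\rank_\FFF^*T\le\delta+\frac{9m}5+14=n+m-\Bigl(\frac m5-\varepsilon-\delta\Bigr)+14,$$
and the expression in parentheses is at least $m/75$.

A general non-zero $T$ is equivalent to a concise tensor bordered by zero rows and columns. Let $n'\le n$ be the smaller and $m'\le m$ the larger size of the slices of this concise tensor. A matrix of rank $n'$ can be raised to rank $n$ by adding $n-n'$ matrices of rank $1$. Hence
$$\rank^*_\FFF T\le\Bigl(n'+\frac{74m'}{75}+14\Bigr)+(n-n')\le n+\frac{74m}{75}+14.$$
The case $T=0$ is trivial.
\end{proof}

\begin{thm}\label{thm:p}
Let $n\le m$.
\begin{enumerate}
\item If $p\ge3$ is odd and $\FFF=\RRR$ or $\CCC$, then
$$\maxrank_\FFF(n,m,p)\le n+\frac{m(p-1)}2-\frac m{75}+14.$$
\item If $p\ge4$ is even, then
$$\maxrank_\CCC(n,m,p)\le n+\frac{m(p-1)}2-\frac m{150}+7.$$
\end{enumerate}
\end{thm}

\begin{proof}
We first show that if $T$ is obtained from $T_0$ by appending $2q$ slices, then
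\begin{equation}\label{eq:pairs}
\rank_\FFF T\le\rank_\FFF^*T_0+mq.
\end{equation}
Take rank $1$ matrices $a_ib_i$ realizing $\rank^*_\FFF T_0$. Some combination of them has rank $n$. By the Cauchy--Binet formula, $n$ of them have independent columns $a_i$ and independent rows $b_i$. After a change of bases, these span the matrices $(D,O)$ with $D$ diagonal. By \cite[Lemmas 3.1 and 3.3]{SMS}, any pencil can be made to have rank at most $m$ by adding such matrices to its two slices. This proves \eqref{eq:pairs}. Assertion (1) follows from \eqref{eq:pairs} and Lemma~\ref{lem:star}.

For (2), let $Q$ consist of the first two slices of $T$, and let $k$ be the least rank of a member of $Q$. Since $\sigma(Q)\ge k$, Lemma~\ref{lem:pencil} and \eqref{eq:pairs} give
$$\rank_\CCC T\le n+\frac{mp}2-k.$$
On the other hand, we may take a member of rank $k$ as one slice and apply (1) to the other $p-1$ slices. This gives
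$$\rank_\CCC T\le k+n+\frac{m(p-2)}2-\frac m{75}+14.$$
The average of these two inequalities is (2).
\end{proof}

Two questions remain open. The proof of (2) does not work over $\RRR$, because the member of least rank may be non-real, so we obtain no improvement of \eqref{eq:sms} for real tensors with an even number of slices. We also do not know whether $7n/4+O(1)$ is an upper bound for complex $n\times n\times3$ tensors all of whose members are singular. Without any assumption on the slices, our results give
$$7\lfloor n/4\rfloor\le\maxrank_\CCC(n,n,3)\le\frac{15n}8+14.$$

\end{document}
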